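# Matrix perturbations in jointly convex Lagrange and LFS models

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Take an irredundant linear system that defines a full-dimensional polytope. Perturb $d\ge1$ technological coefficients and $k$ right-hand sides independently, keeping one nonzero coefficient in each row fixed. We find the least number of parameters with which a jointly convex model can reproduce all these polytopes at parameters where Lagrange multipliers exist for all linear objectives. It is $2d+k+1$, or $2d+k+2$ if some row has a perturbed coefficient and a fixed right-hand side. The bound is attained by an LFS model. If stability is required instead of multipliers, two parameters suffice. We also characterize the sets that are contained in the set of gradient directions of a convex LFS function. They have zero $1/2$-dimensional Hausdorff measure, and dimension $1/2$ occurs.*

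**Key words:** *jointly convex model, Lagrange model, stable model, LFS function, matrix perturbation*

**AMS subject classifications:** 90C31, 90C25, 52A20

## 1. Introduction

A linear system with perturbed right-hand sides is convex in the decision variable and the parameter together. For linear objectives its optimal value function is then convex, and locally optimal parameters are globally optimal. These properties are lost when the matrix is perturbed. Even with one parameter, optimizing the optimal value is NP-hard [3]. This paper studies to what extent a matrix can vary inside a model that remains jointly convex.

The question arises from the work of Trujillo-Cortez and Zlobec [16]. There, locally optimal parameters are characterized under either of two hypotheses: the model is stable, or it has Lagrange multipliers (a "Lagrange model"). Constraints with locally flat surfaces ("LFS functions" [12]) are proposed as a recognizable source of Lagrange models. By [16, Theorem 8], a differentiable faithfully convex function is LFS at its non-stationary points exactly when its gradients are proportional to one fixed vector. Such a constraint cannot turn. One might expect nonsmooth LFS functions to be nearly as rigid, with countably many directions in place of one. Jointly convex LFS models would then offer little more than right-hand side perturbations.

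We show that this is false, and we measure by how much. Consider an irredundant system defining a full-dimensional polytope, with $d\ge 1$ perturbed coefficients, $k$ perturbed right-hand sides, and a fixed nonzero coefficient in each row. Put $p^\star=2d+k+1$ if every row with a perturbed coefficient also has a perturbed right-hand side, and $p^\star=2d+k+2$ otherwise. A jointly convex model with fewer than $p^\star$ parameters misses almost all of the perturbed polytopes at its Lagrange parameters (*Theorem 1*). A jointly convex LFS model with $p^\star$ parameters reproduces all of them (*Theorem 2*). Within a fixed bounding polytope, its feasible sets can be described by one more linear inequality than the original system has, and this is optimal (*Theorem 3*). Stable models, in contrast, need only two parameters.

We then return to [16, Theorem 8]. Faithful convexity can be omitted from it (*Theorem 4*). Differentiability cannot, and *Theorem 5* says exactly which sets of gradient directions then appear.

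The closest earlier work is geometric. Universal convex bodies go back to Mazur's problem; see Klee [8], where sections by arbitrary flats are compared up to affine equivalence or similarity. Grząślewicz [6] constructed a universal convex set with two additional dimensions, and *Example 1* adapts his idea. Our sections are parallel and no transformation is allowed. Directions of segments and balls on convex surfaces, including those parallel to a given subspace, were studied by Ewald, Larman and Rogers [4], Larman and Rogers [9], and Pavlica and Zajíček [14]. The last paper relates them to d.c. functions, whose critical values in one variable have zero $1/2$-dimensional measure [13]. The exponent $1/2$ belongs to this circle of ideas, and we claim no novelty for that bound alone. Convex functions with a prescribed sequence of sublevel sets are constructed in [2], whereas we must control every sublevel set.

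We borrow three tools: Minty's parametrization of monotone sets [11], the density argument in the borderline case of Sard's theorem [1, 5], and the nested construction of singular maps due to Whitney [17] and Kaufman [7]. To our knowledge, the exact parameter count, its attainment with polyhedral feasible sets throughout, and the characterization in *Theorem 5* are new.

## 2. Jointly convex models

Consider the system

$$f^i(x,\theta)\le 0,\qquad i=1,\dots,q, \tag{C,$\theta$}$$

with $f^i:\mathbb R^{n+p}\to\mathbb R$. Its feasible set is $\mathrm F(\theta)$, and $\mathsf F=\{\theta:\mathrm F(\theta)\neq\emptyset\}$. The system is *jointly convex* if each $f^i$ is convex in $(x,\theta)$. The graph of $\mathrm F$ is then closed and convex. The system is *stable* on $\mathsf F$ if $\mathrm F$ is lower semi-continuous relative to $\mathsf F$ at every point of $\mathsf F$. We write $|\cdot|$ for the Euclidean norm and $B_R$ for the closed ball of radius $R$ about the origin of $\mathbb R^n$.

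**Definition 1.** *A point $\theta\in\mathsf F$ is a Lagrange parameter if, whenever $b=\max\{a\cdot x:x\in\mathrm F(\theta)\}$ exists, there is $u\ge0$ such that $a\cdot x-\sum_iu_if^i(x,\theta)\le b$ for all $x\in\mathbb R^n$.*

This is the Lagrange property of [16], required for all linear objectives. It follows from Slater's condition. Our lower bound uses only the following consequence.

**Definition 2.** *A point $\theta\in\mathsf F$ is supported if, whenever $b=\max\{a\cdot x:x\in\mathrm F(\theta)\}$ exists, there is $v\in\mathbb R^p$ such that*

$$a\cdot x'\le b+v\cdot(\theta-\theta')\qquad\text{for all }\theta'\text{ and all }x'\in\mathrm F(\theta'). \tag{2.1}$$

**Lemma 1.** *Every Lagrange parameter of a jointly convex system is supported. If a mapping $\mathrm F$ has a convex graph, then every relative interior point of $\mathsf F$ is supported.*

**Proof.** In the first case put $\psi(\theta')=\sup_x\{a\cdot x-\sum_iu_if^i(x,\theta')\}$ on $D=\mathbb R^p$. In the second put $\psi(\theta')=\sup\{a\cdot x:x\in\mathrm F(\theta')\}$ on $D=\mathsf F$. In both cases $\psi$ is concave, $\psi>-\infty$ on $D$, and $\psi(\theta)=b$ at the relative interior point $\theta$ of $D$. Hence $\psi$ is finite on $D$ and has a supergradient $-v$ at $\theta$ [15, Theorem 23.4]. Since $a\cdot x'\le\psi(\theta')$ for $x'\in\mathrm F(\theta')$, (2.1) follows. □

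**Remark 1.** *The same proof works if the constraints contain auxiliary variables and $\mathrm F(\theta)$ is the projection of the feasible set onto the $x$-space. So Theorem 1 below also covers extended formulations.*

A *disc* is a ball within a hyperplane. The next lemma shows that turning a flat piece of the boundary requires both $\theta$ and $v$ to move.

**Lemma 2.** *Let (2.1) hold for $(a,b,v,\theta)$ and for $(a',b',v',\theta')$, with $a'\ne0$. Let $c\in\mathrm F(\theta)$ satisfy $a\cdot c=b$, and let $\mathrm F(\theta')$ contain the disc of radius $\rho$ and center $c'$ in the hyperplane $a'\cdot x=b'$. Suppose, for some $\kappa>0$, that the component of $a-a'$ orthogonal to $a'$ has length at least $\kappa|a-a'|$, and that $|c-c'|\le\kappa\rho/2$. Then*

$$\tfrac12\kappa\rho\,|a-a'|\le(v-v')\cdot(\theta-\theta').$$

**Proof.** For $x'$ in the disc, (2.1) gives

$$a\cdot(x'-c)\le v\cdot(\theta-\theta'),\qquad a'\cdot(c-x')\le v'\cdot(\theta'-\theta).$$

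Adding, $(a-a')\cdot(x'-c)\le(v-v')\cdot(\theta-\theta')$. Choose $x'$ in the disc so that $(a-a')\cdot(x'-c')\ge\kappa\rho|a-a'|$, and use $|(a-a')\cdot(c'-c)|\le\frac12\kappa\rho|a-a'|$. □

We also need a lemma of Sard type. The argument is classical; cf. [1, 5].

**Lemma 3.** *Let $E\subset\mathbb R^r$ be bounded, $r\ge1$. Let $\alpha:E\to\mathbb R^d$, $d\ge1$, and $\beta:E\to\mathbb R^k$ satisfy*

$$|\alpha(w)-\alpha(w')|\le C|w-w'|^2,\qquad|\beta(w)-\beta(w')|\le C|w-w'|.$$

*Then $\mathcal H^{r/2}(\alpha(E))=0$. If $r=2d+k$, then $(\alpha,\beta)(E)$ has Lebesgue measure zero in $\mathbb R^{d+k}$.*

**Proof.** Extending by continuity, assume that $E$ is compact. Fix an integer $N\ge2$ and consider the closed grid cubes of side $h$ that meet $E$. There are $O(h^{-r})$ of them, and the measure of their union tends to that of $E$ as $h\to0$. Call such a cube *full* if all its $N^r$ subcubes of side $h/N$ meet $E$. Every other cube contains a subcube disjoint from $E$, so only $o(h^{-r})$ cubes are not full.

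On each cube the oscillation of $\alpha$ is $O(h^2)$ and that of $\beta$ is $O(h)$. In a full cube, two points of $E$ are joined by a chain in $E$ with at most $N$ steps of length at most $2\sqrt r\,h/N$. There the oscillation of $\alpha$ is at most $4rCh^2/N$.

Hence the sum of the $(r/2)$-th powers of the oscillations of $\alpha$ is at most $C'N^{-r/2}+o(1)$, with $C'$ independent of $N$ and $h$. Likewise, if $r=2d+k$, the measure of $(\alpha,\beta)(E)$ is at most $C'N^{-d}+o(1)$. Let $h\to0$ and then $N\to\infty$. □

## 3. Matrix perturbations in Lagrange models

Call a system $Ax\le b$, with rows $a_1,\dots,a_m$, *minimal* if it defines an $n$-dimensional polytope with $m$ facets. Minimal systems form an open set, on which the polytope varies continuously.

Fix a minimal system. Declare $d\ge1$ entries of $A$ and $k\ge0$ entries of $b$ to be perturbed, and denote them by $\sigma\in\mathbb R^d$ and $\tau\in\mathbb R^k$. We assume that every row of $A$ has a nonzero entry that is not perturbed. This excludes perturbations that merely rescale a row. We obtain the polytopes

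$$\Pi(\omega)=\{x:A(\sigma)x\le b(\tau)\},\qquad\omega=(\sigma,\tau)\in\Omega. \tag{L,$\omega$}$$

Here $\Omega$ is a closed cube about the nominal data, small enough that all these systems are minimal. A mapping $\mathrm F$ *reproduces $\omega$ at $\theta$* if $\mathrm F(\theta)=\Pi(\omega)$.

**Definition 3.** *A row is pinned if it has a perturbed entry of $A$ and a fixed right-hand side. Put $p^\star=2d+k+2$ if there is a pinned row, and $p^\star=2d+k+1$ otherwise.*

For instance, perturbing $(a_{1,2},a_{4,3},b_2)$, the pattern mentioned in [16, Section 2], gives $p^\star=7$.

**Theorem 1.** *(Lower Bound.) Consider (L,$\omega$) and a point-to-set mapping $\mathrm F$ from $\mathbb R^p$ to $\mathbb R^n$, with $p<p^\star$. The set of $\omega\in\Omega$ that are reproduced at supported parameters has Lebesgue measure zero. In particular, this holds for the Lagrange parameters of a jointly convex system, and for the relative interior parameters of a mapping with a convex graph.*

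**Proof.** Adding dummy parameters, assume that $p=p^\star-1$. For each $\omega$ in the set, choose a supported $\theta$ that reproduces it. For each row $j$, choose $v_j$ such that (2.1) holds for $(a_j,b_j,v_j,\theta)$. Choose also discs of a common rational radius $\rho>0$ in the $m$ facets, with centers $c_j$. Primes will refer to a second point $\omega'$, and $\Delta$ denotes the unprimed quantity minus the primed one.

Let $a_{jl}\neq0$ be a fixed entry of row $j$. Then $\Delta a_j$ vanishes in position $l$, so its component orthogonal to $a_j'$ has length at least $|\Delta a_j|\,|a_{jl}|/|a_j'|$. Thus one $\kappa>0$ serves in *Lemma 2* for all rows and all of $\Omega$.

Split the set into countably many pieces, on each of which $\rho$ is constant, $|\Delta c_j|\le\kappa\rho/2$, and $|\theta|,|v_j|,|c_j|\le N$ for some $N$. It suffices to treat one piece. Put $\epsilon=\kappa\rho/2$ and $V=\sum_jv_j$. By *Lemma 2*,

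$$G_j:=\Delta v_j\cdot\Delta\theta\ge\epsilon|\Delta a_j|,\qquad G:=\Delta V\cdot\Delta\theta=\sum_jG_j\ge\epsilon|\Delta\sigma|. \tag{3.1}$$

Applying (2.1) to $c_j'$, and its primed version to $c_j$, we get

$$-\Delta b_j\le N|\Delta a_j|+v_j\cdot\Delta\theta,\qquad\Delta b_j\le N|\Delta a_j|-v_j'\cdot\Delta\theta. \tag{3.2}$$

Hence $|\Delta\tau|\le C(G+|\Delta\theta|)$. Here and below, constants may depend on the piece.

It is now enough to assign to each $\omega$ a point $w$ in a bounded subset of $\mathbb R^{2d+k}$ so that

$$G\le|\Delta w|^2,\qquad|\Delta\theta|\le C|\Delta w|. \tag{3.3}$$

Indeed, $\omega$ is then a function of $w$ with $|\Delta\sigma|\le C|\Delta w|^2$ and $|\Delta\tau|\le C|\Delta w|$, and *Lemma 3* applies.

If no row is pinned, then $p=2d+k$. Take $w=\theta+V$. Then $|\Delta w|^2\ge|\Delta\theta|^2+2G$, which gives (3.3).

Suppose now that the first row is pinned, so that $p=2d+k+1$. We have to remove one dimension. Since $\Delta b_1=0$, (3.2) gives $v_1\cdot\Delta\theta\ge-N|\Delta a_1|$ and $v_1'\cdot\Delta\theta\le N|\Delta a_1|$. These two inner products differ by $G_1$. So, by (3.1),

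$$|v_1\cdot\Delta\theta|,\ |v_1'\cdot\Delta\theta|\le(1+N/\epsilon)\,G. \tag{3.4}$$

All points of the piece with $v_1=0$ have the same $a_1$, by (3.1). They form a null set, because $a_1$ has a perturbed entry.

Split the other points into countably many pieces, on each of which one coordinate of $v_1$, say the last, is bounded away from zero. Then $e=v_1/v_{1,p}$ is bounded and $e_p=1$. By (3.4),

$$|e\cdot\Delta\theta|,\ |e'\cdot\Delta\theta|\le C_1G$$

for some $C_1>0$. Split once more, so that the last coordinate of $V$ satisfies $|V_p-\mu|\le1/(4C_1)$ for a constant $\mu$. Put $W=V-(V_p-\mu)e$. Then

$$\Delta W\cdot\Delta\theta=G-(V_p-\mu)\,e\cdot\Delta\theta+(V_p'-\mu)\,e'\cdot\Delta\theta\ge G/2.$$

Let a bar denote deletion of the last coordinate. Since $W_p=\mu$ is constant, $\Delta W\cdot\Delta\theta=\Delta\bar W\cdot\Delta\bar\theta$. Therefore $w=\bar\theta+\bar W\in\mathbb R^{2d+k}$ satisfies

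$$|\Delta w|^2\ge|\Delta\bar\theta|^2+G.$$

Finally, $|\Delta\theta_p|\le C_1G+|\bar e|\,|\Delta\bar\theta|$, and $w$ is bounded. This proves (3.3). □

Stability cannot replace the multipliers in this theorem.

**Example 1.** *Let $\xi\mapsto\omega(\xi)$ be a continuous map of the unit circle onto $\Omega$. Let $Z\subset\mathbb R^{n+2}$ be the convex hull of the compact set $\{(x,\xi):|\xi|=1,\ x\in\Pi(\omega(\xi))\}$. Consider the jointly convex constraint*

$$\operatorname{dist}((x,\theta),Z)\le0.$$

*Here $\mathsf F$ is the closed unit ball of $\mathbb R^2$. Each $\xi$ is an extreme point of $\mathsf F$, so $\mathrm F(\xi)=\Pi(\omega(\xi))$. Thus all of $\Omega$ is reproduced with two parameters.*

*The system is stable on $\mathsf F$. At interior points this follows from convexity of the graph. At boundary points it follows from continuity of $\xi\mapsto\mathrm F(\xi)$ and the inclusion $\mathrm F(t\xi)\supset t\mathrm F(\xi)+(1-t)\mathrm F(0)$, $0\le t\le1$. Since $p^\star>2$, almost no $\omega$ is reproduced at a Lagrange parameter, whichever jointly convex constraints are used to describe $Z$.* □

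## 4. Matrix perturbations in LFS models

We recall the definition from [12, 16]. For a convex $f:\mathbb R^n\to\mathbb R$, let $D^\le_f(x)$ be the cone of directions $y$ such that $f(x+ty)\le f(x)$ for all small $t>0$. Define $D_f^=(x)$ in the same way, with equality.

**Definition 4.** *The function $f$ is LFS at a non-minimizer $x$ if $D_f^\le(x)$ is polyhedral. It is LFS at a minimizer $x$ if $D_f^=(x)$ is polyhedral and equals $\{y:f'(x;y)=0\}$.*

A function that is a maximum of finitely many affine functions near $x$ is LFS at $x$.

**Remark 2.** *We verify the existence of multipliers directly, without [16, Theorem 7]. With Definition 4, the LFS property at one optimal solution does not suffice for them. In Duffin's classical example, $f(x)=|x|-x_1$ on $\mathbb R^2$ is LFS at the origin, and the origin minimizes $x_2$ subject to $f(x)\le0$. Yet $x_2+uf(x)<0$ at $x=(t,-1)$ for every $u\ge0$ and all large $t$.*

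The next lemma is the main construction. The matrix is changed one row at a time across thin spherical shells. On a shell of radius $\delta$ it changes by $O(\delta^2)$, which a fixed quadratic term can absorb.

**Lemma 4.** *Let $\sigma\mapsto A(\sigma)$ be a Lipschitz map from $[0,1]^d$, $d\ge1$, to the $m\times n$ matrices. Let $J$ be the set of its non-constant rows, and let $X$ be a polytope in the interior of $B_R$. There are $K\ge0$ and convex functions $g_1,\dots,g_m:\mathbb R^n\times\mathbb R^{2d+1}\to\mathbb R$, with $g_j(x,y)=a_j\cdot x$ for $j\notin J$, such that:*

*(a) For every $\sigma$ there is $y$ with $g_j(x,y)=a_j(\sigma)\cdot x+K|y|^2$ for all $j\in J$ and $x\in B_R$.*

*(b) For every $y$, each $g_j(\cdot,y)$ is a maximum of at most two affine functions on $B_R$.*

*(c) The set $\{x\in X:g_j(x,y)\le\zeta_j,\ j=1,\dots,m\}$ is cut out of $X$ by $m+1$ linear inequalities whose coefficients are continuous in $(y,\zeta)$.*

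**Proof.** *Two trees.* The open ball of radius $1/2$ in $\mathbb R^{2d+1}$ contains at least a constant times $M^{2d+1}$ disjoint closed balls of radius $1/M$, for large $M$. Fix an integer $M$ for which it contains $M^{2d}$ of them. Iterating from the unit ball, we get closed balls $U_s$ of radius $M^{-l}$ and center $y_s$, indexed by the words $s$ of length $l$ in $M^{2d}$ letters. The children of $U_s$ are disjoint and lie in the open concentric ball of half the radius.

The same words index cubes $Q_s\subset[0,1]^d$ of side $M^{-2l}$, each divided into its $M^{2d}$ children. Let $a_j^s$ be the $j$-th row of $A$ at the center of $Q_s$, and let $s^-$ be the parent of $s$. There is a constant $L$ such that

$$|(a_j^s-a_j^{s^-})\cdot x|\le\eta_l:=LM^{-2l}\qquad\text{for }x\in B_R. \tag{4.1}$$

*Switching a row.* Fix a smooth $\varphi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[2/3,\infty)$. For $l\ge1$ and $j\in J$, on the shell $M^{-l}/2\le|y-y_s|\le M^{-l}$, put

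$$t_j=2m\,(1-M^l|y-y_s|)-j+1,$$

$$h_j^-=a_j^{s^-}\cdot x-\eta_l\,\varphi(t_j),\qquad h_j^+=a_j^s\cdot x-\eta_l\,\varphi(1-t_j).$$

By (4.1), for $x\in B_R$,

$$\max\{h_j^-,h_j^+\}=\begin{cases}a_j^{s^-}\cdot x&\text{if }t_j\le1/3,\\ a_j^s\cdot x&\text{if }t_j\ge2/3.\end{cases} \tag{4.2}$$

The first case holds near the outer boundary of the shell, and the second near the inner boundary. The first and second derivatives of $t_j$ are $O(M^l)$ and $O(M^{2l})$, respectively. Hence the Hessians of $h_j^\pm$ with respect to $y$ have norm at most $2K$, for some $K$ independent of $s$.

*The functions.* On $B_R\times\mathbb R^{2d+1}$ start with $h_j^{(0)}=a_j^\emptyset\cdot x$. Obtain $h_j^{(l)}$ from $h_j^{(l-1)}$ by changing it on each ball $U_s$ of level $l$: let it be $\max\{h_j^-,h_j^+\}$ on the shell, and $a_j^s\cdot x$ inside the shell. By (4.2) and the choice of $K$, the function $h_j^{(l)}+K|y|^2$ is locally convex, hence convex. Moreover $|h_j^{(l)}-h_j^{(l-1)}|\le2\eta_l$. So $h_j^{(l)}$ converges uniformly to some $h_j$, and $g_j=h_j+K|y|^2$ is convex.

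Let $E$ be the Cantor set of points that lie in balls of every level. Each $y\in E$ determines an infinite word, and hence a point $\sigma$ common to the corresponding cubes. Then $h_j(x,y)=a_j(\sigma)\cdot x$, and every $\sigma$ arises in this way. For $y\notin E$ the sequence $h_j^{(l)}(\cdot,y)$ is eventually constant. This proves (a) and (b).

The functions $g_j(\cdot,y)$ have a common Lipschitz constant $\Lambda$. So the formula $\min_{x'\in B_R}\{g_j(x',y)+\Lambda|x-x'|\}$ extends $g_j$ to a finite convex function on the whole space.

*The linear description.* Call the part of a shell where $0\le t_j\le1$ its $j$-th layer. Different layers have disjoint interiors. Outside the $j$-th layers, $h_j(\cdot,y)$ is linear on $B_R$; call this linear function $\ell_j$. On a $j$-th layer put

$$\ell_j=(1-\lambda)h_j^-+\lambda h_j^+,\qquad\lambda=\max\{0,\,3t_j-2\}.$$

By (4.2), $h_j=\max\{\ell_j,h_j^+\}$ on the layer, and $h_j=\ell_j$ on its boundary.

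As the first $m$ inequalities take $\ell_j+K|y|^2\le\zeta_j$ for $j\in J$, and $a_j\cdot x\le\zeta_j$ for $j\notin J$. As the last one take

$$M^{-l}\,t_j(1-t_j)\,\bigl(h_j^++K|y|^2-\zeta_j\bigr)\le0$$

on a $j$-th layer of level $l$, $j\in J$, and $0\le0$ elsewhere. These inequalities cut the required set out of $X$.

Their coefficients are continuous for $y\notin E$. On a ball $U_s$ of level $l$, the coefficients of $\ell_j$ differ from those of $a_j^s\cdot x$ by $O(M^{-2l})$. Those of the last inequality are $O(M^{-l})$ for bounded $\zeta$. So they are continuous at points of $E$ as well. □

**Theorem 2.** *(Attainment.) Consider (L,$\omega$), and let $X$ be a polytope that contains every $\Pi(\omega)$ in its interior. There is a jointly convex system with $p^\star$ parameters, consisting of the inequalities of $X$ and $m$ further constraints, with the following properties.*

*(i) Every $\omega\in\Omega$ is reproduced at a parameter where Slater's condition holds.*

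*(ii) Every constraint is LFS in $x$ at every feasible point, and every $\theta\in\mathsf F$ is a Lagrange parameter.*

*(iii) For every $\theta$, the set $\mathrm F(\theta)$ is cut out of $X$ by $m+1$ linear inequalities with coefficients continuous in $\theta$.*

**Proof.** Rescale the range of $\sigma$ to $[0,1]^d$ and apply *Lemma 4*. Take the constraints $x\in X$ and $g_j(x,y)\le\zeta_j$, where:

- $\zeta_j$ is a free parameter if $b_j$ is perturbed;
- $\zeta_j=b_j+\zeta_0$ if row $j$ is pinned, with one parameter $\zeta_0$ shared by all pinned rows;
- $\zeta_j=b_j$ otherwise.

Together with $y\in\mathbb R^{2d+1}$, this makes $p^\star$ parameters.

Given $\omega$, take $y$ from (a). We can arrange that $\zeta_j=b_j(\tau)+K|y|^2$ for $j\in J$ and $\zeta_j=b_j(\tau)$ for $j\notin J$. Then $\mathrm F(\theta)=\Pi(\omega)$, and its interior points are Slater points. This proves (i). Property (iii) follows from (c), and the LFS property from (b).

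Fix $\theta\in\mathsf F$ and a linear objective $a\cdot x$ with maximum $b$ on $\mathrm F(\theta)$. By (b) this is a linear program in the affine pieces of the constraints. Take its multipliers and add those that belong to the same constraint. We get $u\ge0$ with $a\cdot x-\sum_iu_if^i(x,\theta)\le b$ on $B_R$. The left-hand side is concave and equals $b$ at an optimal solution, which is interior to $B_R$. So the inequality holds on $\mathbb R^n$. □

The system has many feasible sets besides the $\Pi(\omega)$, so no algorithmic consequence is claimed. When all coefficients are perturbed, the construction can be made global.

**Corollary 1.** *Let $n\ge2$, $m\ge n+1$, and let $X\subset\mathbb R^n$ be a cube. Consider the jointly convex systems for which every $n$-dimensional polytope in $X$ with at most $m$ facets is the feasible set at some Lagrange parameter. The least number of parameters of such a system is*

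$$m(2n-1)+1.$$

*It is attained by a system with properties (ii) and (iii).*

**Proof.** Spherical coordinates give a Lipschitz map of $[0,1]^{m(n-1)}$ onto the matrices with $m$ unit rows. Apply *Lemma 4* with all $\zeta_j$ free, and argue as in *Theorem 2*. This uses $2m(n-1)+1+m$ parameters.

For the lower bound, take a polytope with $m$ facets in the interior of $X$. Fix one nonzero entry in each row, perturb all other data, and apply *Theorem 1* with $d=m(n-1)$ and $k=m$. □

The extra inequality in (iii) cannot be saved by using more parameters.

**Theorem 3.** *Consider (L,$\omega$), and let $X$ be as in Theorem 2. Let $\mathrm F$ have a closed convex graph, with $p$ arbitrary. If every nonempty $\mathrm F(\theta)$ is the intersection of $X$ with at most $m$ closed half-spaces, then only countably many values of $\sigma$ are reproduced.*

**Proof.** Since the graph is closed and convex and $X$ is compact, $\mathrm F$ is Hausdorff continuous along segments in $\mathsf F$. It is also continuous, relative to $\mathsf F$, on the relative interior $\operatorname{ri}\mathsf F$. Let $\Gamma$ be the set of $\theta$ for which $\mathrm F(\theta)$ is an $n$-dimensional polytope with $m$ facets in the interior of $X$.

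Suppose that $\theta\in\Gamma$ and $\mathrm F(\theta^i)\to\mathrm F(\theta)$. For large $i$ the set $\mathrm F(\theta^i)$ has interior points and lies in the interior of $X$. So it has at most $m$ facets. Any subsequential limit of its irredundant descriptions with unit rows describes $\mathrm F(\theta)$, because the sets contain a common ball. Hence $\theta^i\in\Gamma$ for large $i$, and after reordering the descriptions converge to that of $\mathrm F(\theta)$.

Now let $\theta\in\Gamma\cap\operatorname{ri}\mathsf F$. On a small convex neighborhood of $\theta$ in $\mathsf F$, the $j$-th facets therefore have nearby unit normals $a_j(\cdot)$. They also contain discs of a common radius with nearby centers. Choose vectors $v_j(\cdot)$ by *Lemma 1*. *Lemma 2* applies to any two parameters in the neighborhood, with $\kappa=1/2$; let $\epsilon=\kappa\rho/2$ be the resulting constant. Divide a segment $[\theta,\theta']$ in the neighborhood into $N$ equal parts and add the inequalities. The sum telescopes to

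$$\epsilon\,|a_j(\theta')-a_j(\theta)|\le\tfrac1N\,\bigl(v_j(\theta')-v_j(\theta)\bigr)\cdot(\theta'-\theta).$$

Letting $N\to\infty$, we see that the set of unit normals is locally constant on $\Gamma\cap\operatorname{ri}\mathsf F$. So it takes countably many values there.

Any other $\theta\in\Gamma$ is the endpoint of an open segment in $\Gamma\cap\operatorname{ri}\mathsf F$. The normals are constant on that segment and converge to those at $\theta$, so no new value occurs. Finally, a set of unit normals corresponds to finitely many $\sigma$. □

## 5. Gradients of LFS functions

Let $f:\mathbb R^n\to\mathbb R$ be convex, $n\ge2$, and let $M$ now denote the set of its non-minimizers. Following [16], $f$ has *globally proportional gradients* (GPG) on $M$ if its gradients there are multiples of one vector.

**Lemma 5.** *If $f$ is differentiable and LFS at $x\in M$, then $\{f\le f(x)\}$ contains a disc of positive radius centered at $x$ in the tangent hyperplane.*

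**Proof.** The cone $D_f^\le(x)$ lies between the open and the closed half-space determined by $\nabla f(x)\ne0$. Being polyhedral, it is the closed one. Hence the sublevel set contains $x\pm ty$ for some $t>0$ and every $y$ in a basis of $\nabla f(x)^\perp$. The convex hull of these points contains a disc. □

First we remove faithful convexity from [16, Theorem 8].

**Theorem 4.** *Let $f$ be convex and differentiable on $M$. The following are equivalent: $f$ is LFS on $M$; $f$ is GPG on $M$; $f(x)=\phi(c\cdot x)$ for some $c\ne0$ and some convex $\phi:\mathbb R\to\mathbb R$.*

**Proof.** We may assume that $M\ne\emptyset$. The third property implies the other two. If all gradients on $M$ are multiples of $c$, then every point has a subgradient parallel to $c$. So $f$ is constant along $c^\perp$, which is the third property.

Let $f$ be LFS on $M$. Take $x\in M$, put $S=\{f\le f(x)\}$, and let $H$ be the tangent hyperplane at $x$. If $x'\in H\cap S$, then $f(x')=f(x)$ by the gradient inequality, so $x'\in M$. Also $H$ supports $S$ at $x'$, so it is the tangent hyperplane there. By *Lemma 5*, the closed set $H\cap S$ is open in $H$. Hence $f$ is constant on $H$.

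A finite convex function that is constant on a line is constant on every parallel line [15, Section 8]. The third property follows. □

The last fact applies in $\mathbb R^{n+p}$ too. If $f^i$ is jointly convex and $f^i(\cdot,\theta)$ is differentiable and LFS at its non-minimizers, then $f^i(x,\theta)=\phi_i(c_i\cdot x,\theta)$ with $c_i$ independent of $\theta$. A system of such constraints reproduces only finitely many $\sigma$, whatever the number of parameters. So the nonsmoothness in *Theorem 2* is necessary.

For a general convex $f$, let $\mathcal G(f)$ be the set of all $\nabla f(x)/|\nabla f(x)|$, where $x\in M$ is a point of differentiability.

**Definition 5.** *A set of unit vectors is a 2-Hölder image if it equals $\nu(E)$ for some $E\subset\mathbb R$ and some map $\nu$ with $|\nu(z)-\nu(z')|\le|z-z'|^2$ on $E$.*

**Theorem 5.** *(Gradient Directions of LFS Functions.) For a set $Y$ of unit vectors in $\mathbb R^n$, $n\ge2$, the following are equivalent.*

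*(i) $Y\subset\mathcal G(f)$ for a convex $f$ that is LFS at its non-minimizers.*

*(ii) $Y$ is a countable union of 2-Hölder images.*

*(iii) $Y\subset\mathcal G(f)$ for a convex $f$ that is LFS at every point and whose nonempty sublevel sets are all polytopes.*

*Every such set satisfies $\mathcal H^{1/2}(Y)=0$.*

**Proof.** Clearly (iii) implies (i). The last assertion follows from (ii) and *Lemma 3*.

*(i) implies (ii).* Put $\mathrm F(\theta)=\{f\le\theta\}$. For each $a\in Y$ choose $x$ with $a=\nabla f(x)/|\nabla f(x)|$. The gradient inequality gives (2.1) with

$$\theta=f(x),\qquad b=a\cdot x,\qquad v=-1/|\nabla f(x)|.$$

*Lemma 5* gives a disc of rational radius $\rho$ about $x$. Split $Y$ into countably many pieces, on each of which $\rho$ is constant, $|\Delta x|\le\rho/4$ and $|\Delta a|\le1$. *Lemma 2*, with $\kappa=1/2$, yields

$$\tfrac14\rho|\Delta a|\le\Delta v\,\Delta\theta\le\tfrac14|\Delta(\theta+v)|^2.$$

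So each piece is a 2-Hölder image, parametrized by $z=(\theta+v)/\sqrt\rho$.

*(ii) implies (iii): one piece.* After subdividing, translating and taking closures, we may assume that each set $E$ is a nonempty compact subset of $(0,1/(4n)]$. Let $\gamma$ be the gauge of a simplex that contains $B_{1/n}$ and lies in $B_1$. Define

$$\ell_z(x)=\frac{\nu(z)\cdot x-z^2}{1-2z},\qquad f(x)=\max\Bigl\{\gamma(x)-\tfrac12,\ \max_{z\in E}\ell_z(x)\Bigr\}. \tag{5.1}$$

The inequality $\ell_z(x)\le\theta$ is equivalent to

$$\nu(z)\cdot x-(\theta-z)^2\le\theta-\theta^2. \tag{5.2}$$

Let $\gamma(x)-\frac12\le\theta$, so that $|x|\le\theta+\frac12$. Let $z,z_0\in E$, with $z_0$ between $z$ and $\theta$. We claim that

$$(\nu(z)-\nu(z_0))\cdot x\le(z-z_0)^2+2|z-z_0|\,|\theta-z_0|=(\theta-z)^2-(\theta-z_0)^2.$$

The left-hand side is at most $|x|(z-z_0)^2$, which settles the case $\theta\le\frac12$. If $\theta>\frac12$, we use $z,z_0\in(0,\frac14]$ to bound the middle expression below by $(8\theta-1)(z-z_0)^2$, and $8\theta-1\ge\theta+\frac12$. This proves the claim.

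Consequently (5.2) for $z_0$ implies (5.2) for $z$. Only the nearest points of $E$ on the two sides of $\theta$ matter, and $\{f\le\theta\}$ is a simplex cut by at most two half-spaces. In particular, $f$ is LFS on $M$.

Put $z_1=\min E$. For $\theta\le z_1$ only $z_1$ matters. So $f=\max\{\gamma-\frac12,\ell_{z_1}\}$ on the open set $\{f<z_1\}$. This set contains the minimizers, because $f(0)<0$. Hence $f$ is LFS everywhere.

For $z\in E$ put $x_z=(z-z^2)\nu(z)$. Then $\ell_z(x_z)=z$, while $\ell_{z'}(x_z)<z$ for $z'\neq z$ by (5.2). Also $\gamma(x_z)\le\frac14$. So $f(x_z)=z$, and the maximum in (5.1) is attained only by $\ell_z$. The subdifferential of a maximum over a compact index set is the convex hull of the active gradients. Hence $f$ is differentiable at $x_z$ with gradient $\nu(z)/(1-2z)$, and $\nu(E)\subset\mathcal G(f)$.

*(ii) implies (iii): countably many pieces.* Let $f_1,f_2,\dots$ be the functions just constructed, and let $T_i$ be the compact set of the points $x_z$ for $f_i$. Then $f_i(0)<0$ and $\min_{T_i}f_i>0$. We define $g_i(x)=\alpha_if_i(x/\Lambda_i)$ inductively, starting with $\alpha_1=\Lambda_1=1$.

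For $i\ge2$, take a ball $D_i$ about the origin, of radius at least $i$ and containing the previous such balls. Let its interior contain $\{f_1\le0\}$ and all $\Lambda_lT_l$ with $l<i$. Choose $\Lambda_i$ so large that $f_i(x/\Lambda_i)\le f_i(0)/2$ on $D_i$. Then choose $\alpha_i$ so large that

$$g_i<g_1\ \text{ on }D_i,\qquad g_i>\max_{l<i}g_l\ \text{ on }\Lambda_iT_i.$$

The function $f=\sup_ig_i$ equals $\max_{l<i}g_l$ on $D_i$, so it is finite and convex. Each set $\{g_1\le\theta\}$ is bounded, so $\{f\le\theta\}$ is a finite intersection of polytopes. The minimizers of $f$ are those of $g_1$, and $f=g_1$ near them. So $f$ is LFS everywhere. Finally, $f=g_i$ near $\Lambda_iT_i$, which gives $Y\subset\mathcal G(f)$. □

The exponent $1/2$ is attained.

**Example 2.** *For $\xi\in\{0,1\}^{\mathbb N}$ put*

$$z(\xi)=4\sum_{i\ge1}\frac{\xi_i}{2^i\,i},\qquad\alpha(\xi)=\sum_{i\ge1}\frac{\xi_i}{4^i\,i^4},\qquad\nu(z(\xi))=(\cos\alpha(\xi),\sin\alpha(\xi)).$$

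*If two sequences first differ in position $i$, then*

$$|\Delta z|\ge\frac{2}{2^i\,i^2},\qquad\frac{2}{3\cdot4^i\,i^4}\le|\Delta\alpha|\le\frac{4}{3\cdot4^i\,i^4}.$$

*Hence $|\Delta\nu|\le|\Delta z|^2$. Under the coin-tossing measure, a set of angles of diameter less than $\frac23\,4^{-i}i^{-4}$ has mass at most $2^{-i}$. By the mass distribution principle [10, Chapter 8], the directions have Hausdorff dimension $1/2$. This remains true if finitely many $\xi_i$ are fixed.*

*Fix enough of them to make the set of values $z(\xi)$ short, and translate it into $(0,1/8]$. Then (5.1) gives an LFS function on $\mathbb R^2$ whose gradient directions have dimension $1/2$, although every sublevel set is an intersection of at most five half-planes.*

*This function is not a pointwise attained maximum of countably many convex functions $\phi_i(c_i\cdot x)$. Indeed, the gradient directions of such a maximum are among the vectors $\pm c_i/|c_i|$.* □

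## 6. Conclusions

We have compared three classes of jointly convex models by their ability to reproduce the linear model (L,$\omega$). Stable models do so with two parameters. Models with Lagrange multipliers need exactly $p^\star$, and nonsmooth LFS models attain this number. Differentiable constraints that are LFS at all their non-minimizers cannot do so with any number of parameters. Thus the stability and Lagrange hypotheses of [16] differ by an arbitrarily large number of parameters.

The proportionality of gradients in [16, Theorem 8] holds without faithful convexity. Without differentiability it gives way to the countable unions of 2-Hölder images in *Theorem 5*.

We have treated independently perturbed coefficients only. We do not know the exact number of parameters when the coefficients are tied together by nonlinear relations.
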